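# Monotone Margin Losses on Heavy-tailed Features in High Dimensions: a Sharp Lower Bound without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well two superstatistical clouds can be classified by risk minimisation when the loss need not be convex. The classes are balanced, their centroids are opposite, and each sample is Gaussian with its own random variance $\Delta$, where $\mathbb E[\Delta^{-1}]<\infty$. The sample size $n$ and the dimension $d$ diverge with $\alpha=n/d$ fixed and large. Let $\Delta$ have a power-law tail of index $a<1/2$, so that the features are heavier-tailed than Cauchy. We prove that, for every strictly decreasing margin loss and every rotation-invariant regulariser, the global minimiser has excess test error at least of order $\alpha^{-2/(3-2a)}$. For a non-increasing loss, the same holds for at least one minimiser. The sigmoid loss on the sphere attains this rate. An explicit estimator that weights samples by their inverse squared norm has excess error $O(1/\alpha)$, so the whole class misses the Bayes-optimal rate by a power of $\alpha$. The proof couples two datasets and needs no description of the minimiser.

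## 1 Introduction

Exact high-dimensional asymptotics tell us how a given loss performs. They say less about the best possible loss, especially once convexity is given up. For two balanced Gaussian clouds there is little to ask, since a convex loss with strong ridge regularisation is already Bayes-optimal [3]. Adomaityte, Sicuro and Vivo [1] replaced the Gaussian clouds by *superstatistical* ones, in which the variance is redrawn for every sample. Using the replica method, they characterised convex risk minimisation on such data, including clouds with no covariance. They found that the Gaussian prescription for the regularisation is no longer optimal.

This paper determines, for very heavy tails, how far their estimators can be improved by a better monotone loss. The usual response to outliers is a bounded, non-convex loss. We show that such losses also face a barrier, and we find its exact order.

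**Motivation and related works.** Optimal losses in the proportional regime have been studied for regression [7], for Gaussian mixtures [4] and for ridge-regularised generalised linear models [8]. These works optimise over convex losses, using fixed-point equations for the minimiser. The asymptotic theory has since been extended to robust regression on superstatistical covariates [2], to linear factor mixtures [5] and to entry-wise heavy tails [6]. The Bayes-optimal formula in [1] assumes $\mathbb E[\Delta]<\infty$, so it provides no benchmark for the tails considered here.

Convex surrogates can fail badly on suitably constructed distributions [9, 10], which is a standard argument for non-convex losses. On sub-Gaussian features, smooth non-convex losses can attain the parametric rate, up to logarithms [11]. Exact asymptotics for non-convex problems are available under a stability condition [12], but such a condition cannot be assumed for all losses at once. We know of no earlier lower bound for this model that is uniform over non-convex losses.

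The phenomenon closest to ours is the cube-root rate of estimators with a discontinuous criterion, described by Kim and Pollard [13] and studied in growing dimension in [14]. There, a rough empirical process competes with a quadratic drift, and smoothing the loss removes the roughness. Here the roughness comes from the data. To a sample of very large norm, a smooth bounded loss looks like a step.

**Our contributions.**

- We prove a finite-sample lower bound for every objective that is symmetric and monotone in the margins and has a rotation-invariant regulariser (Result 2.1). It needs no convexity, continuity or boundedness.
- For tail index $a<1/2$, we show that the best excess error in this class is of order exactly $\alpha^{-2/(3-2a)}$ (Results 2.2 and 3.1).
- We show that using the norms of the samples gives $O(1/\alpha)$ for every tail (Result 2.3). A gap of order at least $\alpha^{1/3}$ occurs for a mixture of two Gaussian scales, chosen depending on $\alpha$ (Section 3.2).

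## 2 Main result

**Dataset construction.** We observe $n=\alpha d$ independent pairs
$$x_i=y_i\mu+\sqrt{\Delta_i}\,z_i,\qquad y_i\sim{\rm Unif}\{\pm1\},\quad \Delta_i\sim\varrho,\quad z_i\sim\mathcal N(0,I_d),\tag{1}$$
where $y_i,\Delta_i,z_i$ are independent and $\mu$ is an unknown unit vector. This is the balanced model of [1]. We assume throughout that $\mathbb E[\Delta^{-1}]<\infty$.

Let $\epsilon_g(w,b)$ be the test error of ${\rm sign}(w^\top x+b)$. When $\mu$ is known, the best rule has error $\epsilon_\infty=\epsilon_g(\mu,0)$. We call $\epsilon_g-\epsilon_\infty$ the *excess error*. It is governed by the overlap $\theta=w^\top\mu/\|w\|$:
$$\epsilon_g(w,b)-\epsilon_\infty\ge\kappa\min(1-\theta,1),\qquad \epsilon_g(w,0)-\epsilon_\infty\le\mathbb E[\Delta^{-1/2}]\,(1-\theta).\tag{2}$$
Here $\kappa=\mathbb E[\Delta^{-1/2}\phi(\Delta^{-1/2})]>0$ and $\phi$ is the standard normal density; see Appendix B.1. We set $\theta=0$ if $w=0$.

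**Learning task.** Our basic example is
$$\mathcal R(w,b)=\sum_{i=1}^n\ell\big(y_i(w^\top x_i+b)\big)+r(\|w\|,b),\tag{3}$$
where $\ell$ is non-increasing and $r$ is any Borel function with values in $\mathbb R\cup\{+\infty\}$. This covers the logistic, hinge, exponential, sigmoid, ramp and 0–1 losses. The regulariser may be a ridge penalty, a norm constraint, or absent.

More generally, put $t_i=y_iw^\top x_i/\|w\|$. A *margin objective* is a Borel function that, for $w\neq0$, has the form
$$\mathcal R(w,b)=F(\|w\|,b,y,t),$$
where $F$ is non-increasing in each $t_i$ and is unchanged when the $t_i$ are permuted within a class. It is *strict* if increasing all the $t_i$ strictly decreases every finite value of $F$. Thus (3) is strict when $\ell$ is strictly decreasing. Trimmed losses, monotone pairwise ranking losses and minus the smallest margin are also margin objectives. The function $F$ may depend on $n$, $d$ and $\varrho$.

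**Result 2.1 (lower bound).** *For every $B>0$ there are constants $C_B$ and $\alpha_B$ with the following property. Let $\mathbb E[\Delta^{-1/2}]\le B$ and $\alpha\ge\alpha_B$, and let $\delta>0$ satisfy*
$$\alpha\delta^2\ge(\ln\alpha)^4,\qquad p_\delta:=\mathbb P(\delta^{-2}\le\Delta\le4\delta^{-2})\ge C_B\,\alpha\delta^3.\tag{4}$$
*Call $w$ accurate if $w\ne0$ and $\|w/\|w\|-\mu\|\le\delta/20$. Let $\mathcal R$ be a margin objective, and let $(\hat w,\hat b)$ be any measurable estimator at which $\mathcal R$ is finite.*

*Then, with probability at least $1-C e^{-d/(8\alpha^4)}$, where $C$ is absolute, either $\hat w$ is inaccurate or there is a pair $(w',b')$ with $w'$ inaccurate and*
$$\mathcal R(w',b')\le\mathcal R(\hat w,\hat b).$$
*The inequality is strict if $\mathcal R$ is strict.*

By (2), an inaccurate vector has excess error at least $\kappa\delta^2/800$. Now let $(\hat w,\hat b)$ be a global minimiser. For a strict objective, it has at least this excess error with the stated probability. For a general margin objective, some global minimiser does. A distinction of this kind is necessary, because a constant loss is minimised by $\mu$ itself.

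The next two results show what can be achieved.

**Result 2.2 (sigmoid loss).** *Suppose that $\mathbb P(\Delta\ge x)\le C_0x^{-a}$ for all $x\ge1$, where $0<a<1/2$. There are constants $C,\alpha_0$, depending only on $\varrho$ and $a$, such that for each fixed $\alpha\ge\alpha_0$ the following holds with probability tending to one as $d\to\infty$. Every minimiser $\hat w$ of $-\sum_i\tanh(y_iw^\top x_i)$ on the unit sphere satisfies*
$$\epsilon_g(\hat w,0)-\epsilon_\infty\le C\alpha^{-2/(3-2a)}.$$

**Result 2.3 (using the norms).** *For every $\alpha>0$, the estimator $\hat w=\sum_iy_ix_i/\|x_i\|^2$ satisfies*
$$\limsup_{d\to\infty}\mathbb E[\epsilon_g(\hat w,0)]-\epsilon_\infty\le\frac{2}{\alpha\sqrt{\mathbb E[\Delta^{-1}]}}.$$

Result 2.1 is proved in Appendix A, and the other two in Appendix B.

**Origin of the exponent.** The following count is only a heuristic. Tilting $w$ away from $\mu$ by an angle $\delta$ lowers the signal part of every margin by about $\delta^2$. A net number of about $n\delta^2$ samples then cross a typical margin level downwards.

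On the other hand, about $m=np_\delta\delta$ samples have scale $\sqrt\Delta\approx1/\delta$ and a margin of order one. The tilt moves their margins by order one. Choosing its direction in $d$ dimensions lifts a net number of about $\sqrt{md}$ of them.

These samples carry almost no information, but a margin objective cannot tell them from the others. It prefers the tilted direction when $\sqrt{md}\gtrsim n\delta^2$, which is the second condition in (4).

## 3 Application to synthetic datasets

### 3.1 Infinite-covariance case

The main example in [1] is the inverse-Gamma density $\varrho_{a,c}(\Delta)\propto\Delta^{-a-1}e^{-c/\Delta}$, for which $a=1/2$ gives Cauchy clouds. This density, and any fixed contamination of a Gaussian cloud by it, satisfies
$$c_0x^{-a}\le\mathbb P(x\le\Delta\le4x)\le\mathbb P(\Delta\ge x)\le C_0x^{-a}\qquad\text{for all large }x.\tag{5}$$

**Result 3.1 (the sharp rate).** *Assume (5) with $0<a<1/2$. There are constants $c,C,\alpha_0>0$, depending only on $\varrho$, such that for each fixed $\alpha\ge\alpha_0$ the following hold with probability tending to one as $d\to\infty$.*

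1. *For any sequence of strict margin objectives, a measurable global minimiser with finite objective value has excess error at least $c\,\alpha^{-2/(3-2a)}$. Without strictness, if such a minimiser exists, then at least one global minimiser has this excess error.*
2. *The sigmoid minimiser of Result 2.2 has excess error at most $C\alpha^{-2/(3-2a)}$.*

*Proof.* Take $B=\mathbb E[\Delta^{-1/2}]$ and $\delta=c_1\alpha^{-1/(3-2a)}$, where $c_1^{3-2a}=c_0/C_B$. For large $\alpha$, (5) gives $p_\delta\ge c_0\delta^{2a}=C_B\alpha\delta^3$. Also, $\alpha\delta^2$ grows as a positive power of $\alpha$. Hence (4) holds, and Results 2.1 and 2.2 apply. ∎

To reach a small excess error $\varepsilon$, the best monotone loss therefore needs of order $\varepsilon^{-(3-2a)/2}$ samples per dimension. The explicit estimator of Result 2.3 needs only $O(1/\varepsilon)$.

The threshold $a=1/2$ is exact at the level of exponents. If (5) holds with $a\ge1/2$, then Result 2.2 applies with every index below $1/2$, and the sigmoid loss achieves $\alpha^{-1+o(1)}$.

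### 3.2 Finite-covariance case

The obstruction does not require infinite moments. Fix $\eta\in(0,1/2]$, take $B=1$, and set $\delta=(\eta/(C_B\alpha))^{1/3}$. Let $\Delta=\delta^{-2}$ with probability $\eta$, and $\Delta=1$ otherwise. Each cloud is then a mixture of two Gaussians, the wider of which depends on $\alpha$.

Condition (4) holds for large $\alpha$, and $\kappa\ge\phi(1)/2$. The minimiser of every strict margin objective thus has excess error at least $c(\eta/\alpha)^{2/3}$, with $c$ absolute and with probability tending to one. On the same data, Result 2.3 gives at most $3/\alpha$.

### 3.3 The role of regularisation

The failure probability in Result 2.1 is exponentially small in $d$. At fixed $\alpha$, a union bound makes the result hold simultaneously for any $e^{o(d)}$ objectives chosen in advance. The lower bound therefore survives tuning the loss and the regularisation strength on such a grid, even if the tuning uses the true test error.

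## 4 Conclusions and perspectives

On superstatistical clouds with tail index $a<1/2$, the best monotone margin objective with a rotation-invariant regulariser has excess error of order $\alpha^{-2/(3-2a)}$. Within this class, a bounded smooth loss is optimal in order. Reaching $O(1/\alpha)$ requires leaving the class, for instance by using the norms of the samples.

Our lower bound does not cover non-monotone losses, such as the square loss, or regularisers that are not rotation-invariant. It concerns global minimisers, and we make no claim about computing them. We have not optimised the constants, and $\alpha_B$ is large. For $a\ge1/2$, our argument does not decide whether a constant or logarithmic gap remains.

## A Proof of the lower bound

We couple the dataset to a copy with the same law. We then show that, for every dataset close to the copy, the sorted margins of every accurate direction are beaten by those of an inaccurate direction on the original data. Gaussian concentration converts this comparison between two datasets into a statement about one.

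### A.1 Notation and parameters

Take $\mu=e_1$ and $s_i=\sqrt{\Delta_i}$. After replacing $z_i$ by $y_iz_i$, we have $y_ix_i=e_1+s_iz_i$. Let $Z$ be the matrix with rows $z_i$. Then $y$, $s$ and $Z$ are independent. For a unit vector $u=(u_1,u_\perp)$ and an $n\times d$ matrix $W$, put
$$t_i(u;W)=u_1+s_i(Wu)_i.$$
Let $\mathcal C$ be the set of unit vectors within distance $\delta/20$ of $e_1$. Write $t'\succ t$ if,ainside each class, every order statistic of $t'$ is strictly larger than the corresponding one of $t$.

Set $C_1=\max(10B,5)$, $K=480(6C_1+1)$ and $C_B=8K^2$. Define
$$M=2\sqrt{\ln\alpha},\qquad\gamma=\frac{\delta}{4\sqrt\alpha},\qquad S=8\delta\sqrt\alpha,\qquad U=128MS,\qquad\tau=\frac{K\delta}{p_\delta}.$$
Note that $S\gamma=2\delta^2$ and $\tau\ge K\delta$. Condition (4) implies $\delta\le\alpha^{-1/3}$, $\delta\sqrt\alpha\ge(\ln\alpha)^2$ and $\tau\le1/(\alpha\delta^2)$. Hence, as $\alpha\to\infty$, uniformly over admissible $\delta$,
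$$U\delta\to0,\qquad M\delta\to0,\qquad\tau\to0,\qquad\alpha\gamma\to\infty,\qquad\frac{\alpha\delta^2}{U\ln\alpha}\to\infty.\tag{6}$$

We take $\alpha$ large, depending only on $B$. We may assume $d\ge100$, since otherwise the statement is void for $C\ge2$. In this appendix, $c$ and $C$ denote absolute constants. For a vector $x$, let $[x]_M$ have entries $(|x_i|-M)_+$. Inequalities between vectors are entrywise.

### A.2 Probabilistic tools

We use four published facts. In them, $G$ and $G_m$ are standard Gaussian vectors, the latter in $\mathbb R^m$.

- **Gaussian concentration** [15]. If $f$ is 1-Lipschitz, then $\mathbb P(f(G)-\mathbb Ef(G)\ge x)\le e^{-x^2/2}$. For a Borel set $A$,
$$\mathbb P(G\in A)\,\mathbb P({\rm dist}(G,A)\ge x)\le e^{-x^2/4}.\tag{7}$$
- **Sudakov–Fernique** [16, Theorem 2.2.3]. Of two bounded Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum.
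- **Gordon's inequality** [17]. If $H$ is an $n\times m$ standard Gaussian matrix and $T$ is a closed subset of the unit sphere of $\mathbb R^n$, then $\mathbb E\min_{p\in T}\|H^\top p\|\ge\mathbb E\|G_m\|-\mathbb E\max_{p\in T}p^\top G_n$.
- **Relative Vapnik–Chervonenkis bounds** [18, Theorem 5.1]. Let $N(A)$ count how many of $n$ i.i.d. points lie in $A$. For a class of sets with growth function $\Pi$, put $x=\ln(4\Pi(2n))+d$. With probability at least $1-2e^{-d}$, every set in the class satisfies $\frac12n\mathbb P(A)-2x\le N(A)\le2n\mathbb P(A)+4x$.

Part (ii) of the next lemma is a variant of the quotient property used in compressed sensing [19].

**Lemma A.1.** *Let $W=[g,H]$ be an $n\times d$ standard Gaussian matrix with first column $g$. With probability at least $1-2e^{-cd}$:*

*(i) $\|[Wu]_M\|\le2\sqrt d$ for every unit vector $u$.*

*(ii) For every $\eta\in\mathbb R^n$ there is $v\in\mathbb R^{d-1}$ with $\|v\|\le2\|\eta\|/\sqrt d$ and $\|Hv-\eta\|_\infty\le4M\|\eta\|/\sqrt d$.*

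*Proof.* We have $\mathbb E\|[G_n]_M\|^2\le ne^{-M^2/2}=d/\alpha$. Also, $\|[x]_M\|=\max_{\|p\|\le1}(p^\top x-M\|p\|_1)$.

For $\|p\|\le1$ and $\|u\|=1$, the process $p^\top Wu$ has smaller increment variances than $p^\top G_n+u^\top G_d$. Subtract $M\|p\|_1$ from both and apply Sudakov–Fernique. This gives $\mathbb E\max_u\|[Wu]_M\|\le\sqrt d+\sqrt{d/\alpha}$, and concentration proves (i).

For (ii), let $T=\{p:\|p\|=1,\ \|p\|_1\le\sqrt d/(4M)\}$. If $T$ is non-empty, then $\mathbb E\max_Tp^\top G_n\le\sqrt d/4+\sqrt{d/\alpha}$. Since $\mathbb E\|G_{d-1}\|\ge\sqrt{d-2}$, Gordon's inequality and concentration give $\|H^\top p\|\ge\sqrt d/2$ on $T$ with the required probability. Consequently,
$$\|p\|\le\frac2{\sqrt d}\|H^\top p\|+\frac{4M}{\sqrt d}\|p\|_1\qquad\text{for all }p\in\mathbb R^n.$$
The right side is the support function of the convex set $\{Hv+e:\|v\|\le2/\sqrt d,\ \|e\|_\infty\le4M/\sqrt d\}$. That set therefore contains the unit ball. ∎

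### A.3 The coupling

Write $Z=[g,H]$. Call $i$ *heavy* if $1/\delta\le s_i\le2/\delta$, and define
$$\psi_i=\frac{\tau\,\mathbb I(i\text{ heavy})}{1+s_i|g_i|},\qquad\beta_i=\frac1{2\sqrt\alpha}+\psi_i,\qquad\hat\beta=\frac\beta{\|\beta\|}.$$
We resample the component of $H$ along $\hat\beta$, as in the Gaussian conditioning technique of [20]. Let $\tilde\zeta\sim\mathcal N(0,I_{d-1})$ be independent of everything else, and set
$$\zeta=H^\top\hat\beta,\qquad\tilde H=H-\hat\beta(\zeta-\tilde\zeta)^\top,\qquad\tilde Z=[g,\tilde H].$$
Given $(y,s,g)$, the vector $\hat\beta$ is fixed, so $\zeta$ and $\tilde H$ are independent and standard Gaussian. Thus $\tilde Z$ is standard Gaussian and independent of $(y,s,\zeta)$.

Let $\hat\zeta=\zeta/\|\zeta\|$, and let $Q$ be the planar rotation that sends $e_1$ to $(\cos\delta,\hat\zeta\sin\delta)$. Since $Q$ depends only on $\zeta$, the matrix
$$Z'=\tilde ZQ=[g',H']$$
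is also standard Gaussian and independent of $(y,s,\zeta)$. For every $\bar u$, with $u'=Q\bar u$, we have
$$Zu'=Z'\bar u+\hat\beta\,(\zeta-\tilde\zeta)^\top u'_\perp.\tag{8}$$
Moreover, $g=Z'q$, where $q=Q^\top e_1$ satisfies $\|q-e_1\|\le\delta$.

Let $\mathcal G$ be the event on which the following four properties hold.

- **(G1)** $\|\beta\|^2\le d$.
- **(G2)** $\|\zeta\|$ and $\|\tilde\zeta\|$ lie in $[0.9\sqrt d,1.1\sqrt d]$, and $\tilde\zeta^\top\hat\zeta\le0.1\sqrt d$.
- **(G3)** The conclusions of Lemma A.1 hold for $Z'$.
- **(G4)** For the sample $(y_i,s_i,s_iz_i')$, we have
$$\tfrac12n\mathbb P(A)-Cd\ln\alpha\le N(A)\le2n\mathbb P(A)+Cd\ln\alpha.$$
Here $A$ is any set that confines $sz'$ to an intersection of two slabs, with or without the further restriction to heavy samples of one class.

Then $\mathbb P(\mathcal G^c)\le Ce^{-cd/\alpha}$. To check (G1), note that $\|\beta\|^2\le d/2+2\sum_i\psi_i^2$. For fixed $s\ge1/\delta$, we have $\mathbb E(1+s|g_i|)^{-2}\le2/(\sqrt{2\pi}\,s)\le\delta$. Therefore
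$$\mathbb E\sum_i\psi_i^2\le n\tau^2p_\delta\delta=K^2\alpha\delta^3d/p_\delta\le d/8,$$
and Hoeffding's inequality applies because $\psi_i\le1$. Property (G2) follows from Gaussian concentration. For (G4), the growth function satisfies $\Pi(2n)\le3(2en/(d+1))^{4(d+1)}$.

### A.4 Domination of the margins

**Lemma A.2.** *On $\mathcal G$, for every matrix $Z''$ with $\|Z''-Z'\|_F\le\sqrt d/\alpha^2$ and every $u\in\mathcal C$, there is a unit vector $u'\notin\mathcal C$ such that $t(u';Z)\succ t(u;Z'')$.*

*Proof.* Put $T=t(u;Z')$ and $T''=t(u;Z'')$. Split the samples with $s_i\le S$ into
$$L=\{i:s_i\le S,\ s_i|(Z''u)_i|\le U\},\qquad J=\{i:s_i\le S,\ s_i|(Z''u)_i|>U\}.$$
By (6), none of these samples is heavy.

**Step 1: a small correction of $u$.** Let $\eta=\eta^{(1)}+\eta^{(2)}+\eta^{(3)}$, where
$$\eta^{(1)}=(Z''-Z')u,\qquad\eta^{(2)}_i=\frac{\delta^2}{s_i}\,\mathbb I(i\in J),\qquad\eta^{(3)}=\delta\gamma\,[g']_M.$$
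We have $\|\eta^{(1)}\|\le\sqrt d/\alpha^2$ and, by (G3), $\|\eta^{(3)}\|\le2\delta\gamma\sqrt d$.

For $i\in J$, we have $|(Z''u)_i|>U/S\ge2M$. Hence
$$\eta_i^{(2)}\le\frac{\delta^2}U|(Z''u)_i|\le\frac{2\delta^2}U([Z''u]_M)_i.$$
Since $\|[Z''u]_M\|\le3\sqrt d$ by (G3), we get $\|\eta^{(2)}\|\le6\delta^2\sqrt d/U=3\gamma\sqrt d/(128M)$. Together with (6), this gives $\|\eta\|\le\gamma\sqrt d/(32M)$.

Lemma A.1(ii) now provides $v$ with $\|v\|\le\gamma$ and $\|H'v-\eta\|_\infty\le\gamma/8$. Define the unit vector
$$\bar u=\Big(\sqrt{1-\|u_\perp+v\|^2},\ u_\perp+v\Big).$$
Both $\|u_\perp\|$ and $\|u_\perp+v\|$ are at most $\delta/10$, so $|\bar u_1-u_1|\le\delta\gamma$. It follows that $\|\bar u-e_1\|\le\delta/20+2\gamma\le\delta/10$. Using $|g'|\le M+[g']_M$ and $M\delta\le1/8$, we obtain
$$Z'\bar u=Z'u+(\bar u_1-u_1)g'+H'v\ \ge\ Z''u+\eta^{(2)}-\gamma/4.\tag{9}$$

**Step 2: the rotation.** Let $u'=Q\bar u$. This vector is within $\delta/10$ of $Qe_1$, so $0.8\delta\le\|u'-e_1\|\le1.1\delta$. In particular, $u'\notin\mathcal C$ and $u_1'\ge1-\delta^2\ge u_1-\delta^2$. By (G2),
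$$(\zeta-\tilde\zeta)^\top u'_\perp\ge0.8\sqrt d\,\sin\delta-0.22\,\delta\sqrt d\ge\tfrac12\delta\sqrt d.$$
By (G1), $\sqrt d\,\hat\beta\ge\beta$. The last term of (8) is thus at least $\delta\beta/2=\gamma+\delta\psi/2$. Put $P_i=\delta s_i\psi_i/2$. Combining (8) and (9) gives
$$t_i(u';Z)\ge T''_i+P_i-\delta^2+\delta^2\,\mathbb I(i\in J)+\tfrac34\gamma s_i.$$
If $s_i>S$, then $\gamma s_i/2\ge\delta^2$. Therefore, for every $i$,
$$t_i(u';Z)>V_i:=T_i''+P_i-\delta^2\,\mathbb I(i\in L).\tag{10}$$

**Step 3: level crossings.** It remains to show that, within each class, the order statistics of $V$ are at least those of $T''$. Fix a class and a level $\lambda\in\mathbb R$. Counting within that class,
$$\#\{V_i<\lambda\}-\#\{T''_i<\lambda\}=N_\downarrow-N_\uparrow,$$
where
$$N_\downarrow=\#\{i\in L:\lambda\le T_i''<\lambda+\delta^2\},\qquad N_\uparrow=\#\{i\text{ heavy}:\lambda-P_i\le T_i''<\lambda\}.$$
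We need $N_\downarrow\le N_\uparrow$. On $L$ we have $|T_i''|\le U+1$, so we may assume $|\lambda|\le U+2$. Write $\Lambda=|\lambda|+6$.

Note that $T''_i-T_i=s_i\eta_i^{(1)}$. Call $i$ *regular* if $|\eta_i^{(1)}|\le\alpha^{-2}$. At most $d$ indices are not regular. The probabilities below are those in (G4), computed with $u$ and $q$ held fixed.

*Downward crossings.* A regular $i\in L$ has $|T_i''-T_i|\le S\alpha^{-2}\le\delta^2$, by (6). If it is counted in $N_\downarrow$, then $T_i\in[\lambda-\delta^2,\lambda+2\delta^2]$. At a point $x$ of this interval, the density of $T_i$ is
$$\mathbb E\big[s^{-1}\phi((x-u_1)/s)\big]\le\min\big(B,|x-u_1|^{-1}\big)\le C_1/\Lambda.$$
Hence (G4) gives
$$N_\downarrow\le6C_1n\delta^2/\Lambda+Cd\ln\alpha.\tag{11}$$

*Upward crossings.* Let $h=\tau/(6\Lambda)$. Let $A$ be the set of heavy samples of the chosen class for which
$$s_i|g_i|\le|\lambda|+5\qquad\text{and}\qquad T_i\in[\lambda-2h,\lambda-h].$$
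Since $g=Z'q$, this set is covered by (G4). Each of its members has $P_i\ge\tau/(2\Lambda)=3h$. Each regular member has $|T_i''-T_i|\le2/(\delta\alpha^2)<h$, by (6) and $\tau\ge K\delta$. Every regular member of $A$ is therefore counted in $N_\uparrow$.

To bound $\mathbb P(A)$, condition on a heavy value of $s$. Since $U+4\le1/\delta\le s\le2/\delta$, the density of $T_i$ on $[\lambda-2h,\lambda-h]$ is at least $\delta\phi(1)/2$. Given also $T_i=x$ in this interval,
$$sg_i=(x-u_1)\,q^\top u+s\sqrt{1-(q^\top u)^2}\;\omega,\qquad\omega\sim\mathcal N(0,1).$$
Here $|x-u_1|\le|\lambda|+2$, and the coefficient of $\omega$ is at most $s\|q-u\|\le3$. So $s|g_i|\le|\lambda|+5$ with conditional probability at least $1/2$. Including the class probability $1/2$, we get
$$\mathbb P(A)\ge p_\delta\,\delta h\,\phi(1)/8\ge p_\delta\,\delta h/40=K\delta^2/(240\Lambda).$$
By (G4) and the choice of $K$,
$$N_\uparrow\ge(6C_1+1)n\delta^2/\Lambda-Cd\ln\alpha.\tag{12}$$

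Subtracting (11) from (12) gives $N_\uparrow-N_\downarrow\ge n\delta^2/(U+8)-Cd\ln\alpha$, which is positive by (6). Together with (10), this proves the lemma. ∎

### A.5 Proof of Result 2.1

Put $\varepsilon=e^{-d/(8\alpha^4)}$ and condition on $(y,s)$. Let $Y(Z)$ be the value of $\mathcal R$ at the estimator when the noise matrix is $Z$. Let $E$ be the set of noise matrices for which the estimator is accurate. If $\mathbb P(E)\le\varepsilon$, the conditional failure probability is at most $\varepsilon$.

Otherwise, let $Y_*$ be the smallest number such that the set $\mathcal A=E\cap\{Y\le Y_*\}$ has probability at least $\varepsilon$. Then
$$\mathbb P(E\cap\{Y<Y_*\})\le\varepsilon.\tag{13}$$
Given $(y,s)$, the matrix $Z'$ is standard Gaussian. By (7), except with probability $\varepsilon$, there is $Z''\in\mathcal A$ with $\|Z''-Z'\|_F\le\sqrt d/\alpha^2$.

Suppose this holds and $\mathcal G$ occurs. Let $(w'',b'')$ be the estimator computed from $(y,s,Z'')$. Then $u=w''/\|w''\|$ lies in $\mathcal C$. Take $u'$ from Lemma A.2, and set $w'=\|w''\|u'$ and $b'=b''$. The vector $w'$ is inaccurate. By the symmetry and monotonicity of $F$, its objective value on the actual data satisfies
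$$\mathcal R(w',b')=F\big(\|w''\|,b'',y,t(u';Z)\big)\le F\big(\|w''\|,b'',y,t(u;Z'')\big)=Y(Z'')\le Y_*.$$
The first inequality is strict if the objective is strict.

Outside the event in (13), either $Z\notin E$ or $Y(Z)\ge Y_*$. In both cases the conclusion of Result 2.1 holds. Averaging over $(y,s)$, the failure probability is at most $2\varepsilon+\mathbb P(\mathcal G^c)\le C\varepsilon$. ∎

## B Test error and upper bounds

We keep $s=\sqrt\Delta$ and write $\xi_i=y_ix_i=\mu+s_iz_i$.

### B.1 Proof of (2)

Let $\Phi$ be the standard normal distribution function and $\tilde b=b/\|w\|$. Then
$$\epsilon_g(w,b)=\frac12-\frac12\,\mathbb E\Big[\Phi\Big(\frac{\tilde b+\theta}s\Big)-\Phi\Big(\frac{\tilde b-\theta}s\Big)\Big].$$
The bracket is non-positive if $\theta\le0$, and it is largest at $\tilde b=0$ if $\theta>0$. The excess error is therefore at least $\mathbb E[\Phi(1/s)-\Phi(\theta_+/s)]$. For $b=0$ it equals $\mathbb E[\Phi(1/s)-\Phi(\theta/s)]$. On $[-1/s,1/s]$ the density $\phi$ lies between $\phi(1/s)$ and $1$, which gives (2). ∎

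### B.2 Proof of Result 2.2

This is a standard localised chaining argument. Constants may depend on $\varrho$ and $a$. Let $\mathcal L(u)=\sum_i\tanh(u^\top\xi_i)$ and $\bar{\mathcal L}=\mathcal L-\mathbb E\mathcal L$.

**Drift.** For $\omega\sim\mathcal N(0,1)$, the derivative of $\theta\mapsto\mathbb E\tanh(\theta+s\omega)$ is bounded below by a positive constant on $[-1,1]$. Hence, for unit $u$,
$$\mathbb E\mathcal L(\mu)-\mathbb E\mathcal L(u)\ge cn\|u-\mu\|^2.\tag{14}$$

**Increments.** Let $u,u'$ be unit vectors with $r=\|u-u'\|\le1$. Given $s$, the variables $X=(u+u')^\top\xi/2$ and $D=(u-u')^\top\xi$ are independent. The density of $X$ is at most $1/(2s)$, and $\mathbb E[D^2\mid s]\le r^2(1+s^2)$.

The increment $f=\tanh(X+D/2)-\tanh(X-D/2)$ satisfies $|f|\le\min(|D|,2)$ and $\int|f|\,{\rm d}X=2|D|$. For $s\le1$, this gives $\mathbb E[f^2\mid s]\le2r^2$. For $s\ge1$, it gives
$$\mathbb E[f^2\mid s]\le s^{-1}\,\mathbb E\big[|D|\min(|D|,2)\,\big|\,s\big]\le3r\min(rs,1).$$
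The tail assumption implies $\mathbb E\min(rs,1)\le Cr^{2a}$. Thus $\mathbb Ef^2\le Cr^{1+2a}$, and this bound is trivial for $r>1$.

**Chaining.** Fix a dyadic radius $r\in[1/\alpha,2]$. Cover the cap $\{\|u-\mu\|\le r\}$ by nets of mesh $2^{-k}r$ and size at most $(3\cdot2^k)^d$, starting from $\{\mu\}$ at $k=0$. Stop at the first $k_*$ with $2^{-k_*}\le\alpha^{-2-1/a}$, so that $k_*=O(\ln\alpha)$.

Link each point of net $k$ to a nearest point of net $k-1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-kd}$ the increments of $\bar{\mathcal L}$ along all these links are at most
$$C\sqrt{ndk}\,(2^{-k}r)^{1/2+a}+Ckd.$$

It remains to pass from the last net to an arbitrary $u$. With probability tending to one, $\|Z\|_{\rm op}\le3\sqrt n$ and at most $d$ samples have $s_i>\alpha^{1/a}$. Those samples change $\mathcal L$ by at most $2d$. The other samples, and the expectation, contribute at most $C\alpha^{-2-1/a}\cdot n\alpha^{1/a}\le d$.

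Summing over $k$, we obtain, simultaneously for all these radii and with probability tending to one,
$$\sup_{\|u-\mu\|\le r}|\bar{\mathcal L}(u)-\bar{\mathcal L}(\mu)|\le C\sqrt{nd}\;r^{1/2+a}+Cd(\ln\alpha)^2.\tag{15}$$

Let $\hat w$ maximise $\mathcal L$, and put $\hat r=\|\hat w-\mu\|$. If $\hat r\ge1/\alpha$, then (14) and (15) give
$$\hat r^2\le C\alpha^{-1/2}\hat r^{1/2+a}+C(\ln\alpha)^2/\alpha.$$
Since $a<1/2$, in either case $\hat r^2\le C\alpha^{-2/(3-2a)}$. Finally, $1-\theta=\hat r^2/2$, and (2) applies. ∎

### B.3 Proof of Result 2.3

Down-weighting samples by their norms is a classical device for elliptical data [21]. Put $I=\mathbb E[\Delta^{-1}]$ and take $\mu=e_1$. By rotational symmetry, $\mathbb E[\xi/\|\xi\|^2]=m_d\,\mu$ for a scalar $m_d$.

Since $\|\xi\|^2\ge s^2\|z_\perp\|^2$, we have $\mathbb E\|\xi\|^{-2}\le I/(d-3)$. Jensen's inequality gives $\mathbb E\|\xi\|^{-2}\ge\mathbb E(1+s^2d)^{-1}$. Hence $d\,\mathbb E\|\xi\|^{-2}\to I$.

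Gaussian integration by parts in the first coordinate $z_1$ yields
$$m_d=\mathbb E\|\xi\|^{-2}-2\,\mathbb E\big[s^2(1+sz_1)\|\xi\|^{-4}\big].$$
The last expectation is at most $(I+\sqrt I)/((d-3)(d-5))$ in absolute value, so $d\,m_d\to I$. It follows that
$$\mathbb E\Big\|\frac{\hat w}{nm_d}-\mu\Big\|^2=\frac{\mathbb E\|\xi\|^{-2}-m_d^2}{nm_d^2}\longrightarrow\frac1{\alpha I}.$$
We also have $1-\theta\le2\|\hat w/(nm_d)-\mu\|^2$ and $\mathbb E[\Delta^{-1/2}]\le\sqrt I$. The result follows from (2). ∎
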